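\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\title{Asymptotic Efficiency and the Number of Waves\\ in Experiments with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With finitely many treatments, no design improves to first order on a pilot followed by independent assignment for estimating an average treatment effect. We show that with continuous treatments further adaptivity can be essential, and we determine how much is needed. The parameter is the average outcome when each unit receives its covariate-specific optimal treatment, or the treatment that solves an equilibrium condition. Our regularity conditions include bounded outcomes, a covariate density bounded above and below, a nondegenerate interior solution, and a mean response with known H\"older smoothness $s$ in $d$ covariates and $q$ treatment variables. We derive a variance bound that applies to all adaptive designs. For the optimal treatment problem with $s>2$, an experiment with $K$ waves can attain the bound uniformly if and only if $s>2+d/4$ and $K$ is at least an explicit number, which grows like $\log q$. We give the corresponding characterization for the equilibrium problem with $s>1$, apart from three borderline pairs $(s,d)$. We also find the exponent of the minimax rate over all designs, which has three regimes. This last result takes the covariates to be uniformly distributed when $d\ge 4s$.
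\end{abstract}

\section{Introduction}

Experiments are often run in waves, with the results of each wave used to plan the next. Waves take time, so it matters how many are needed. For the average effect of a binary treatment, the answer is two. Under regularity conditions, a small pilot followed by a main wave attains the \citet{hahn} variance bound at the best propensity score \citep{hhk,tm}. \citet{armstrong} shows that no assignment rule does better, however it uses covariates and past outcomes. His theorem allows for any finite set of treatments. Related work on the limits of stratified and adaptive designs also takes this set to be finite \citep{blst,cyt,lsl}.

Many treatments, such as prices, subsidies and doses, are continuous. The treatment of interest is then often unknown. A firm wants to know how much it would earn at the best personalized prices. A planner wants to know what a program would deliver if the subsidy for each type of household were set to reach a given take-up rate. An ideal experiment would give each unit exactly this treatment. Under any continuous assignment distribution, however, that treatment has probability zero.

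This paper develops an efficiency theory for these two kinds of parameter in a nonparametric model with a smooth mean response and a nondegenerate solution (Assumption \ref{model}). We first show that the variance of the ideal experiment is a lower bound for every design. The argument follows \citet{armstrong}: in the least favorable direction, all treatments are equally informative.

Our main result, Theorem \ref{waves}, gives a necessary and sufficient condition for this bound to be uniformly attainable with $K$ waves. It covers every case of the optimal treatment problem with smoothness above two. It also covers the equilibrium problem with smoothness above one, except for three borderline cases. One wave is never enough, and the number required can be arbitrarily large. Whenever the condition fails strictly, every $K$-wave design and estimator loses a power of $n$ in worst-case risk, even if it stratifies on the entire sample of covariates.

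We then ask what can be done when no number of waves is enough. Theorem \ref{rates} gives the exponent of the minimax rate over all adaptive designs, with uniform covariates assumed when their dimension is at least four times the smoothness. A fixed number of waves attains this exponent.

The closest earlier results concern problems without covariates, in the literature that begins with \citet{rm} and \citet{kw}. \citet{mp} and \citet{apt} estimate the maximum of a regression function at rate $n^{-1/2}$ with fully sequential designs. \citet{agt} obtain the slower minimax rate for iid designs, and \citet{tbm} give a two-stage procedure for a root. \citet{bgz} show that two stages give rate $n^{-1/2}$ for the maximum of an $s$-smooth function of $q$ variables if $s>1+\sqrt{1+q/2}$, and that finitely many stages do so for any $s>2$. Our preliminary waves use their idea of repeatedly narrowing the region of experimentation. A special case of our lower bound shows that their two-stage threshold cannot be lowered by any procedure.

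With continuous covariates, the optimal treatment is an unknown function, and the bias from estimating it can dominate $n^{-1/2}$. Inference on the optimal value with covariates has been studied for discrete treatments \citep[e.g.][]{lvdl}, where adaptive assignment is not needed for the parametric rate. To our knowledge, neither the required number of waves nor the minimax rate with covariates was known for continuous treatments.

The proofs draw on several existing ideas. Thresholds involving $d/4$ are familiar from integral functionals \citep{br,bm}. Our bias correction uses truncated multiscale products, as in \citet{kp} and \citet{rltv}. It also uses separate samples for separate factors, as in \citet{nr}, and the randomized derivative estimates of \citet{pt}. Nested perturbations are used in lower bounds for batched optimization by \citet{dry}, and moment matching priors by \citet{lns}.

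Section \ref{informal} describes the results in an example. Section \ref{setup} gives the setup and the variance bound. Sections \ref{wavesec} and \ref{ratesec} state the results on waves and rates. Section \ref{achieve} describes the procedure, and Section \ref{practice} discusses implications and limitations. The appendix contains all proofs.

\section{Informal Description in a Simple Case}\label{informal}

Let $w$ be a vector of $q$ prices, and let $Y_i(w)$ be the profit from a customer with $d$ covariates $X_i$. Suppose that $\mu(x,w)=E[Y_i(w)|X_i=x]$ has $s>2$ derivatives and is maximized over $w$ at $w^*(x)$. The parameter is $\tau=E\max_w\mu(X_i,w)$. A researcher who knew $w^*$ could charge these prices to all $n$ customers and report the sample mean, with variance $\var(Y_i(w^*(X_i)))/n$. Two things make this hard to match when $w^*$ is unknown.

The first is that treatments must be placed close to $w^*$. An $s$-smooth function can have a bump of height $n^{-1/2}$ and width only $n^{-1/(2s)}$. Such a bump changes $\tau$ if it lies along $w^*$, and only treatments within that distance carry information about it.

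Suppose that earlier waves have located $w^*$ to within $r$. The next wave must spread its treatments over a region of volume $r^q$, so a cell of side $h$ in $(x,w)$ receives about $nh^{d+q}/r^q$ observations. Balancing bias and variance gives $h^{2s+d+q}=r^q/n$. The gradient, and hence $w^*$, is then estimated to within $h^{s-1}$. Each wave repeats this step, and efficiency requires the error to fall below $n^{-1/(2s)}$ before the last wave begins. With $s=3$ and $d=1$, this takes two waves in total for $q\le4$, three for $5\le q\le23$, and at least four for $q\ge24$.

The second difficulty is that this process stalls at an error of about $\delta=n^{-(s-1)/(2s+d)}$. Profit at the estimated prices falls short of $\tau$ by about $\delta^2$, which is negligible relative to $n^{-1/2}$ only if $s>2+d/2$. We use a small part of the last wave to estimate the shortfall. This lowers the requirement to $s>2+d/4$, and we show that no design can lower it further.

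\section{Setup and Efficiency Bound}\label{setup}

\subsection{Sampling Assumptions}

Units $i=1,\ldots,n$ are drawn independently from a population. Unit $i$ has covariates $X_i\in[0,1]^d$ with density $f$, where $d=0$ means that there are no covariates. It has potential outcomes $Y_i(w)\in[-1,1]^p$ for $w\in\cW=[0,1]^q$, where $q\ge1$. We write $P(\cdot|x,w)$ for the law of $Y_i(w)$ given $X_i=x$, with mean $\mu(x,w)$ and covariance matrix $\Sigma(x,w)$. The population $P$ consists of $f$ and these conditional laws.

The researcher sees $X^{(n)}=(X_1,\ldots,X_n)$ and an independent randomization device $U$. At each step, a \emph{design} selects an untreated unit $i$ and a treatment $W_i$ as a measurable function of $X^{(n)}$, $U$ and the outcomes observed so far. Given all of these, the outcome $Y_i$ has law $P(\cdot|X_i,W_i)$.

A design has \emph{$K$ waves} if the units are treated in $K$ successive groups, where the membership and treatments of each group depend only on $X^{(n)}$, $U$ and the outcomes of earlier groups. Stratification, matching and data-dependent wave sizes are all permitted.

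\subsection{Parameters and Regularity Conditions}

Let $\mu_0$ be the first coordinate of $\mu$. The parameter is
\[
\tau(P)=E\,\mu_0(X_i,w^*(X_i)),
\]
where $w^*(x)$ solves $G(x,w)=0$. We consider two problems, indexed by $m\in\{1,2\}$.
\begin{itemize}
\item \emph{Equilibrium} ($m=1$). Here $p=q+1$, and $G$ consists of the last $q$ coordinates of $\mu$. For example, $G$ may be mean excess demand in a market with characteristics $x$, or take-up minus its target.
\item \emph{Optimal treatment} ($m=2$). Here $p=1$, $G=\nabla_w\mu_0$, and $\tau=E\max_w\mu_0(X_i,w)$.
\end{itemize}
Throughout the paper, $s>m$ is fixed and $\ell=\lceil s\rceil-1$. For $L\ge q+1$, let $\cP(L)$ be the set of populations that satisfy the following conditions.

\begin{assumption}\label{model}
\begin{itemize}
\item[(i)] $1/L\le f\le L$.
\item[(ii)] The partial derivatives of $\mu$ in $(x,w)$ up to order $\ell$ are bounded by $L$. Those of order $\ell$ are H\"older continuous with exponent $s-\ell$ and constant $L$.
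\item[(iii)] For each $x$, there is a $w^*(x)\in[1/L,1-1/L]^q$ with $G(x,w^*(x))=0$ and $|G(x,w)|\ge|w-w^*(x)|/L$ for all $w\in\cW$. If $m=2$, then $w^*(x)$ is the unique maximizer of $\mu_0(x,\cdot)$.
\item[(iv)] The eigenvalues of $\Sigma(x,w)$ are at least $1/L$. For every $1$-Lipschitz $\psi$, the map $(x,w)\mapsto\int\psi(y)P(dy|x,w)$ is H\"older continuous with exponent $1/L$ and constant $L$.
\end{itemize}
\end{assumption}

For $m=2$, condition (iii) holds if $\mu_0$ is uniformly strongly concave in $w$, with a maximizer away from the boundary. Condition (iv) asks for only an arbitrarily small degree of smoothness, since $L$ can be large.

\subsection{Efficiency Bound}

Let $\partial_w$ denote the Jacobian in $w$. Put $\lambda(x)=1$ if $m=2$. If $m=1$, put $\lambda(x)'=(1,-\partial_w\mu_0(\partial_wG)^{-1})$, evaluated at $(x,w^*(x))$. Define
\[
v(P)=\var\big(\mu_0(X_i,w^*(X_i))\big)+E\big[\lambda(X_i)'\Sigma(X_i,w^*(X_i))\lambda(X_i)\big].
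\]
This is the variance of $\lambda(X_i)'Y_i$ when $W_i=w^*(X_i)$.

\begin{theorem}\label{bound}
Let $P\in\cP(L)$ and $\eta>0$. There is a one-dimensional submodel $\{P_t\}\subset\cP(2L)$ with $P_0=P$ such that every sequence of designs and estimators satisfies
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|t|\le A/\sqrt n}nE_{P_t}(\hat\tau_n-\tau(P_t))^2\ge v(P)-\eta .
\]
\end{theorem}

We say that a class of designs \emph{attains the bound} if, for every $L$, there are designs in the class and estimators such that
\[
\limsup_{n\to\infty}\sup_{P\in\cP(L)}\big[nE_P(\hat\tau_n-\tau(P))^2-v(P)\big]\le0 .
\]
The designs and estimators may depend on $s$ and $L$. We also write $\cR_{n,K}(L)$ for the infimum of $\sup_{P\in\cP(L)}E_P(\hat\tau_n-\tau(P))^2$ over all $K$-wave designs and estimators. The value $K=\infty$ places no restriction on the design.

\section{The Number of Waves Needed for Efficiency}\label{wavesec}

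Let $\gamma=s-m+1$ and $D=2s+d$, and define
\begin{equation}\label{recursion}
a_0=0,\qquad a_k=\gamma\min\left\{\frac{1+qa_{k-1}}{D+q},\ \frac1D\right\}.
\end{equation}
Up to logarithms, $n^{-a_k}$ is the accuracy with which our procedure locates $w^*$ in $k$ waves. We have $\gamma>1$, $a_1>0$ and $a_k\ge\gamma\min\{a_{k-1},1/D\}$. The sequence therefore increases to $\gamma/D$ and reaches it in finitely many steps.

\begin{theorem}\label{waves}
Let $s>m$ and $K\ge1$, and consider the condition
\begin{equation}\label{condition}
s>m+\frac d4\qquad\text{and}\qquad a_{K-1}>\frac1{2s}.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{condition} holds, then $K$-wave designs attain the bound. The procedure can be chosen so that the first $K-1$ waves contain $o(n)$ units and $\sqrt{n/v(P)}\,(\hat\tau_n-\tau(P))$ converges in distribution to $N(0,1)$ uniformly over $\cP(L)$.
\item[(ii)] If \eqref{condition} fails, then $K$-wave designs do not attain the bound, except possibly when $m=1$, $d\in\{1,2,3\}$ and $a_{K-1}=\gamma/D=1/(2s)$.
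\item[(iii)] If $s<m+d/4$ or $a_{K-1}<1/(2s)$, there is a $c>0$ such that, for each sufficiently large $L$, we have $n\cR_{n,K}(L)\ge n^c$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $s>m$.
\begin{itemize}
\item[(i)] One wave never attains the bound. For sufficiently large $L$, there is a $c>0$ with $\cR_{n,1}(L)\ge cn^{-2s/(2s+q)}$ for all large $n$.
\item[(ii)] Two waves attain the bound if and only if $s>m+d/4$ and $2s(s-m)>d+q$.
\item[(iii)] Suppose that $m=2$, or that $m=1$ and $2s(s-1)\ne d$. Unrestricted designs attain the bound if and only if $s>m+d/4$ and $2s(s-m)>d$. For $m=2$, the first inequality implies the second.
\item[(iv)] If $s>m+d/4$ and $2s(s-m)>d$, the smallest number of waves that attains the bound is finite. For fixed $(m,s,d)$, it equals $\log q/\log\gamma+O(1)$ as $q\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
For $m=2$ and $d=0$, the condition in (ii) is $s>1+\sqrt{1+q/2}$, the sufficient condition of \citet{bgz}. By Theorem \ref{waves}(iii), no two-stage procedure has worst-case risk of order $1/n$ when $2<s<1+\sqrt{1+q/2}$.
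\end{remark}

\begin{remark}
A least favorable submodel cannot reveal these restrictions, because it makes all treatments equally informative. The lower bound on waves instead uses a prior with one layer for each wave. Each layer moves $w^*$ by an amount that goes unnoticed in the current wave but spoils the placement of treatments in the next.
\end{remark}

\section{Minimax Rates for Unrestricted Designs}\label{ratesec}

\begin{theorem}\label{rates}
Let $s>m$, let $L$ be sufficiently large, and put
\[
\rho^*=\min\left\{\frac12,\ \frac{4s-2m}{4s+d},\ \frac{s(s-m+1)}{2s+d}\right\}.
\]
If $d<4s$, then $\cR_{n,\infty}(L)=n^{-2\rho^*+o(1)}$. The same holds for $\cR_{n,K}(L)$ whenever $a_{K-1}=\gamma/D$. If $d\ge4s$, these statements hold when $\cP(L)$ is restricted to populations with $f\equiv1$.
\end{theorem}

All three terms can bind. For $m=2$ and $d=4$, the third is smallest for $2<s<(1+\sqrt{17})/2$, the second for $(1+\sqrt{17})/2<s<3$, and the first for $s>3$.

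\begin{remark}
The second term is the rate for estimating the leading, quadratic part of the bias. The third equals the exponent of $\delta^s$, where $\delta=n^{-\gamma/D}$ is the error in $w^*$. The mean response can have ripples with wavelength about $\delta$ and height about $\delta^s$. Even if the ripples are known, the researcher cannot tell whether $w^*(x)$ tends to lie on their crests or in their troughs. A term of this form also arises for smooth functionals in Gaussian shift models \citep{kz}. There the functional has limited smoothness, whereas here the limit comes from the mean response itself.
\end{remark}

\section{Achieving the bound}\label{achieve}

The procedure has three parts.
\begin{itemize}
\item[1.] In each of the first $K-1$ waves, randomize treatment in a neighborhood of the current estimate of $w^*(x)$. Fit local polynomials, update the estimate, and shrink the neighborhood. Call the final estimate $\bar w(x)$.
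\item[2.] In the last wave, give $\bar w(X_i)$ to all but $o(n)$ units. Divide the others into blocks, and randomize their treatments around $\bar w(X_i)$ at several scales.
\item[3.] Average $\hat\lambda(X_i)'Y_i$ over the units that received $\bar w(X_i)$, where $\hat\lambda$ estimates $\lambda$. Expand the bias of this average as a polynomial in the derivatives of $\mu$, and estimate its terms from the randomized blocks.
\end{itemize}
The next result gives the upper bounds in both Theorem \ref{waves} and Theorem \ref{rates}. We write $A\lesssim B$ if $|A|\le C(\log n)^CB$ for a constant $C$ that does not depend on $n$ or on $P\in\cP(L)$.

\begin{proposition}\label{upper}
Suppose that $a=a_{K-1}>1/D$ and
\begin{equation}\label{rho}
0<\rho<\min\left\{sa,\ \frac{4s-2m}{4s+d},\ \frac12+\frac{\max\{s-m-d/(2s),0\}}{D}\right\}.
\end{equation}
Suppose also that $d<4s$ or that $f$ is known. There are a $K$-wave design with $o(n)$ units in its first $K-1$ waves, an estimator $\tilde\tau_n$ and a sigma algebra $\mathcal G$ such that the following holds uniformly over $\cP(L)$. On an event in $\mathcal G$ with probability $1-o(n^{-2})$,
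\[
\tilde\tau_n-\tau(P)=\bar Z_n+\Delta_n,\qquad E[\Delta_n^2|\mathcal G]\lesssim n^{-2\rho}+n^{-1-c}
\]
for some $c>0$. Given $\mathcal G$, the term $\bar Z_n$ is an average of $n-o(n)$ iid, uniformly bounded, mean zero variables with variance $v(P)+o(1)$.
\end{proposition}

\section{Practical implications and limitations}\label{practice}

In experiments with finitely many treatments, a pilot improves the constant in the variance. In the problems considered here, an additional wave can improve the rate of convergence, and making the existing waves larger shares of the sample cannot replace it. Extra waves matter most when the treatment has many components or the response is not very smooth. When \eqref{condition} holds, the cost of experimenting is small in another sense too: for $m=2$, all but a vanishing fraction of units receive a nearly optimal treatment.

The results are asymptotic and concern worst-case risk. The procedure uses $s$ and $L$, and its extensive sample splitting is chosen to simplify the proofs. We make no claim about its performance in small samples. Structure such as additivity could reduce the number of waves required, and solutions on the boundary of $\cW$ are not covered. We also leave open the borderline cases in Theorem \ref{waves}(ii), the exact rates with too few waves, and the rate when $d\ge4s$ and $f$ is unknown.

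\appendix

\section{Proofs}

The letters $c$ and $C$ denote positive constants that can change from line to line, and $n$ is taken to be large. When $d=0$, a cube in the covariate space is a single point with volume one.

We record two consequences of Assumption \ref{model}. First, $\partial_wG$ is H\"older continuous because $s>m$, and its singular values at $(x,w^*(x))$ are at least $1/L$. Second, $w^*$ is Lipschitz, since
\[
|w^*(x')-w^*(x)|\le L|G(x,w^*(x'))-G(x',w^*(x'))|\le C|x-x'|.
\]

\subsection{Proof of Theorem \ref{bound}}

Put $\sigma^2(x,w)=\lambda(x)'\Sigma(x,w)\lambda(x)$ and $\sigma_*(x)=\sigma(x,w^*(x))$. The continuous function $g_0=\Sigma\lambda\sigma_*/\sigma$ satisfies
\begin{equation}\label{indiff}
g_0'\Sigma^{-1}g_0=\sigma_*^2(x)\ \text{ for all }w,\qquad \lambda(x)'g_0(x,w^*(x))=\sigma_*^2(x).
\end{equation}
Let $g$ be a polynomial that is uniformly close to $g_0$, and let $\phi(x)=\mu_0(x,w^*(x))-\tau(P)$. Define $P_t$ by
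\[
f_t=(1+t\phi)f,\qquad P_t(dy|x,w)=[1+tg'\Sigma^{-1}(y-\mu)]P(dy|x,w).
\]
Its mean function is $\mu+tg$.

For small $t$, conditions (i), (ii) and (iv) hold with $2L$ in place of $L$. For (iv), we use that $g$, $\Sigma^{-1}$ and $\mu$ are bounded and H\"older continuous with exponent $1/L$. The implicit function theorem gives a zero $w_t^*(x)=w^*(x)+O(t)$ of the perturbed $G$. The inequality in (iii) holds with $2L$ near $w^*(x)$ by uniform continuity of the Jacobian, and elsewhere because $G$ changes by $O(t)$. If $m=2$, compactness and uniqueness of the maximizer at $t=0$ imply that maximizers remain near $w^*(x)$, so they equal $w_t^*(x)$. Thus $P_t\in\cP(2L)$.

By the implicit function theorem again, $\tau(P_t)$ is continuously differentiable, with derivative $E\phi^2+E[\lambda(X)'g(X,w^*(X))]$ at zero. Under any design, the score is the sum of the $n$ covariate scores and one martingale difference for each outcome. The Fisher information therefore satisfies
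\[
I_n(t)\le n(1+O(|t|))\Big(E\phi^2+E\sup_wg'\Sigma^{-1}g\Big).
\]
Take a squared cosine prior on $[-A/\sqrt n,A/\sqrt n]$, which has information $\pi^2n/A^2$. By the van Trees inequality \citep{gl}, the Bayes risk is at least the squared prior mean of $d\tau(P_t)/dt$, divided by the sum of $\pi^2n/A^2$ and the prior mean of $I_n(t)$. The limit in the theorem is thus at least
\[
\frac{\big(E\phi^2+E[\lambda(X)'g(X,w^*(X))]\big)^2}{E\phi^2+E\sup_wg'\Sigma^{-1}g}.
\]
By \eqref{indiff}, this tends to $E\phi^2+E\sigma_*^2=v(P)$ as $g\to g_0$ uniformly. \qed

\subsection{Two Lemmas for the Upper Bound}

Let $b$ be the power of $1/2$ with $b\le n^{-1/D}<2b$. For $\rho$ as in \eqref{rho}, put
\[
\delta=b^\gamma,\qquad \eps=b^{\rho D}\asymp n^{-\rho},\qquad t=\eps^{1/s},\qquad h_*=b^{2D/(4s+d)}\asymp n^{-2/(4s+d)}.
\]
A \emph{block} is a set of $n_0=\lfloor n/(\log n)^{C_1}\rfloor$ units, chosen by index. The construction uses at most a fixed power of $\log n$ disjoint blocks. We choose $C_1$ so that together they contain $o(n)$ units. The symbol $\partial^\alpha$ denotes a derivative in $w$ with $|\alpha|\le\ell$. Statements about vector outcomes apply to each coordinate.

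Let $\tilde w$ be a fixed measurable function with $\sup_x|\tilde w(x)-w^*(x)|\le R\le\sqrt q$. Let $h\in[1/n,R]$ be a power of $1/2$. In a \emph{regression block} with center $\tilde w$, radius $R$ and bandwidth $h$, we draw $W_i$ uniformly from $\{w\in\cW:|w-\tilde w(X_i)|_\infty\le C_0R\}$. We partition $[0,1]^{d+q}$ into cells of side $h$ and fit a polynomial $\hat\mu$ of degree $\ell$ on each cell. Put $N=nh^{d+q}R^{-q}$ and $\mathcal T=\{(x,w)\in[0,1]^{d+q}:|w-w^*(x)|\le3R\}$.

\begin{lemma}\label{regression}
Let $C_0$ be sufficiently large.
\begin{itemize}
\item[(a)] Suppose that $N\ge n^c$ and that $\hat\mu$ is the least squares fit. With probability $1-o(n^{-3})$, the pairs $(X_i,W_i)$ are such that, conditional on them, $\partial^\alpha\hat\mu$ has bias $\lesssim h^{s-|\alpha|}$ and variance $\lesssim h^{-2|\alpha|}/N$ on $\mathcal T$. Fits on different cells are conditionally independent. Also, with probability $1-o(n^{-3})$,
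\[
\sup_{\mathcal T}|\partial^\alpha(\hat\mu-\mu)|\lesssim h^{-|\alpha|}(h^s+N^{-1/2}).
\]
\item[(b)] Suppose that $f$ is known, and replace the Gram matrix on each cell by its expectation. The same bias and variance bounds then hold unconditionally, for any $N$. The covariance of $\partial^\alpha\hat\mu$ at points of $\mathcal T$ in different cells is $\lesssim1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $w^*$ is Lipschitz and $h\le R$, a cell that meets $\mathcal T$ lies in $\{|w-\tilde w(x)|\le C_0R\}$. The density of $(X_i,W_i)$ on it is therefore between $cR^{-q}$ and $CR^{-q}$. Use as regressors the monomials in coordinates that rescale the cell to the unit cube. The eigenvalues of the expected Gram matrix are of exact order $N_0=n_0h^{d+q}R^{-q}$.

In case (a), Bernstein's inequality and a union bound over at most $n^{d+q}$ cells show that the same holds for the Gram matrices themselves, with probability $1-o(n^{-3})$. Each fitted coefficient is then a sum of $O(N_0)$ outcomes with weights $O(1/N_0)$. The fit reproduces polynomials, and $\mu$ is within $O(h^s)$ of its Taylor polynomial on the cell. This gives the bias and variance bounds, with the factor $h^{-|\alpha|}$ coming from the rescaling. Hoeffding's inequality for each coefficient and a union bound give the uniform bound.

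In case (b), $E\hat\mu$ is the population least squares fit, which also reproduces polynomials. Each coefficient is a sum of $n_0$ iid terms of size $O(1/N_0)$, each nonzero with probability $O(N_0/n_0)$. Its variance is thus $O(1/N_0)$. No unit lies in two cells, so the covariance across cells is $-1/n_0$ times the product of the two means, and these means are bounded.
\end{proof}

The second lemma shows that every combination of scales that matters for the bias can be estimated accurately enough.

\begin{lemma}\label{scales}
Let $k\ge2$, and let $j_1,\ldots,j_k$ be integers with
\begin{equation}\label{tree}
m-1\le j_i<s,\qquad \sum_{i=1}^kj_i\le m(k-1).
\end{equation}
Suppose that $h_1,\ldots,h_k\in(0,b]$ satisfy $\prod_ih_i^{s-j_i}\ge\eps$. Then every $h_i$ is at least $t$, at most one $h_i$ is less than $h_*$, and
\[
\cV(h_1,\ldots,h_k):=(\min_ih_i)^d\prod_{i=1}^k\frac1{nh_i^{d+2j_i}}\le C\eps^2.
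\]
\end{lemma}

\begin{proof}
Put $\beta=s-m$, $B_S=\sum_{i\in S}(s-j_i)$ and $B=B_{\{1,\ldots,k\}}$. Write $h_i=b^{1+y_i}$ with $y_i\ge0$. The hypothesis becomes
\begin{equation}\label{budget}
B+\sum_i(s-j_i)y_i\le\rho D.
\end{equation}
Let $S$ have $\nu\ge1$ elements. By \eqref{tree}, $B\ge m+k\beta$ and $B_S\ge B-(k-\nu)(1+\beta)\ge m+\nu\beta-(k-\nu)$. Hence, for $y\ge0$,
\begin{equation}\label{basic}
B+yB_S\ge(1+y)(m+\nu\beta)+(k-\nu)(\beta-y).
\end{equation}
With $\eta_\nu=d/(\nu D-d)$, we claim that
\begin{equation}\label{key}
B+\eta_\nu B_S>\rho D.
\end{equation}
Note that $\rho D<saD\le s\gamma=(1+\beta)(m+\beta)$. If $\eta_\nu\ge\beta$, the claim follows from $B_S>0$ and \eqref{basic} at $y=\beta$. If $\eta_\nu<\beta$ and $\nu=1$, then \eqref{basic} gives $B+\eta_1B_S\ge D/2+\beta-d/(2s)$, which exceeds $\rho D$ by \eqref{rho}.

Now let $\eta_\nu<\beta$ and $\nu\ge2$. Since $1+\eta_\nu=D/(D-d/\nu)$, it suffices to show that $\rho(D-d/\nu)<m+\nu\beta$. By \eqref{rho}, $\rho(D-d/2)<m+2\beta$. Consequently
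\[
\rho D<\min\{(1+\beta)(m+\beta),\ 2(m+2\beta)\}\le m+5\beta,
\]
where we use the first entry if $\beta\le2$ and the second if $\beta\ge2$. Therefore
\[
\rho\Big(D-\frac d\nu\Big)=\frac2\nu\rho\Big(D-\frac d2\Big)+\frac{\nu-2}\nu\rho D<m+2\beta+\frac{3(\nu-2)}\nu\beta\le m+\nu\beta .
\]
This proves \eqref{key}.

If $y_i\ge\beta$, then \eqref{basic} with $S=\{i\}$ and $y=\beta$ contradicts \eqref{budget}. So $y_i<\beta$, and the same two displays give $(1+y_i)s\le\rho D$, that is, $h_i\ge t$. Since $h_*=b^{1+\eta_2}$, the second assertion follows from \eqref{budget} and \eqref{key} with $\nu=2$.

For the last assertion, put $\Gamma=\rho D-B$. By \eqref{budget} and \eqref{key} with $\nu=1$, we have $0\le\Gamma<\eta_1s=d/2$. Write the vector $(y_i)$ as $\sum_Sx_S1_S$, where $x_S\ge0$ and $S$ ranges over a nested family of nonempty sets. Then $\sum_Sx_S=\max_iy_i$ and $\sum_Sx_SB_S\le\Gamma$. Since $n\asymp b^{-D}$, we have $\cV/\eps^2\asymp b^F$, where
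\begin{align*}
F&=d(1+\max_iy_i)+\sum_i[D-(d+2j_i)(1+y_i)]-2\rho D\\
&=d-2\Gamma-\sum_Sx_S\big(d/\eta_{|S|}-2B_S\big).
\end{align*}
If $\Gamma=0$, all $x_S$ vanish and $F\ge0$. Otherwise, \eqref{key} gives $d/\eta_{|S|}-2B_S\le B_S(d-2\Gamma)/\Gamma$, and again $F\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

We work on the event that the high probability conclusions of Lemma \ref{regression}(a) used below all hold. Off this event, any undefined treatment or estimate is given an arbitrary default value.

\paragraph{Step 1: locating $w^*$.}
Let $\hat w_0$ be the center of $\cW$, and let $r_0=\sqrt q$. Suppose that $\sup|\hat w_{k-1}-w^*|\le r_{k-1}\lesssim n^{-a_{k-1}}$. Use a least squares regression block with center $\hat w_{k-1}$ and radius $R=\max\{r_{k-1},b\}$. Take $h$ to be the largest power of $1/2$ that is at most $\min\{R,(R^q/n)^{1/(D+q)}\}$. Then $h\asymp(R^q/n)^{1/(D+q)}$ and $N\asymp h^{-2s}\ge n^c$.

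Since $G$ consists of derivatives of order $m-1$, its estimate satisfies $\sup_{\mathcal T}|\hat G-G|\lesssim h^\gamma\lesssim n^{-a_k}$. Let $\hat w_k(x)$ minimize $|\hat G(x,w)|$ over the points of $n^{-1}\mathbb Z^q\cap\cW$ within $2R$ of $\hat w_{k-1}(x)$, breaking ties in a fixed order. These pairs $(x,w)$ lie in $\mathcal T$, and one of them has $|w-w^*(x)|\le\sqrt q/n$. By Assumption \ref{model}(iii), $\sup|\hat w_k-w^*|\le r_k$ for a nonrandom $r_k\lesssim n^{-a_k}$.

For $k\le K-1$, this block is wave $k$. Put $\bar w=\hat w_{K-1}$. We perform the step once more with one block of wave $K$, for which $R=h=b$ because $a>1/D$. Call the resulting fit $\hat\mu$, and put $u=\hat w_K$. Then
\begin{equation}\label{close}
\sup|u-w^*|\lesssim\delta,\qquad \sup|u-\bar w|+\sup|\bar w-w^*|\lesssim n^{-a}\le n^{-c}t.
\end{equation}
All treatments in wave $K$ will be assigned using $\bar w$ alone. The functions $u$ and $\hat\mu$ enter only the estimator, so the design has $K$ waves. From now on, we condition on the blocks used in this step.

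\paragraph{Step 2: expanding the parameter.}
Let $\theta(x)$ collect all derivatives $\partial^\alpha$ of all coordinates of $\mu$ at $(x,u(x))$, except for $\mu_0(x,u(x))$ itself. Call $|\alpha|$ the order of an entry. The lowest order is $m-1$, and the entries of that order form $G(x,u(x))$. Define $\hat\theta(x)$ by setting these entries to zero and estimating the others from $\hat\mu$. By Lemma \ref{regression} and \eqref{close}, an entry of $\xi=\theta-\hat\theta$ of order $j$ is $\lesssim b^{s-j}$, uniformly in $x$.

For a generic vector $\theta$, let $T_\theta(z)$ be the polynomial of degree $\ell$ that has these derivatives at $z=0$ and whose first coordinate vanishes there. Form $G_\theta$ from $T_\theta$ as $G$ is formed from $\mu$. Let $\Theta$ be the compact set of vectors whose entries are bounded by $2L$, for which $G_\theta(0)=0$ and $\partial_zG_\theta(0)$ has singular values at least $1/(2L)$. Then $\hat\theta(x)\in\Theta$ for all $x$.

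By the implicit function theorem, for $\theta$ in a neighborhood of $\Theta$, the map $G_\theta$ has a unique zero $z_\theta$ in a fixed ball around the origin, and $|G_\theta(z)|\ge c|z-z_\theta|$ on this ball. Let $\Psi(\theta)$ be the first coordinate of $T_\theta(z_\theta)$. The function $\Psi$ vanishes on $\Theta$, and its derivatives of each order are bounded near $\Theta$.

At $\theta=\theta(x)$ and $z^*=w^*(x)-u(x)$, Taylor's theorem gives $|G_\theta(z^*)|\lesssim\delta^{s-m+1}$. Hence $|z_\theta-z^*|\lesssim\delta^{s-m+1}$. For $m=1$, the first coordinate of $T_\theta$ thus differs by $\lesssim\delta^s$ between these two points. For $m=2$, the point $z_\theta$ is stationary, so it differs by $\lesssim\delta^{2s-2}\le\delta^s$. Applying Taylor's theorem to $\mu_0$ gives, in both cases,
\[
\mu_0(x,w^*(x))-\mu_0(x,u(x))-\Psi(\theta(x))\lesssim\delta^s\le\eps.
\]

Expand $\Psi(\hat\theta+\xi)$ in $\xi$ to a fixed order $k_0\ge s\gamma/(s-\ell)$. Since $|\xi|\lesssim b^{s-\ell}$, the remainder is $\lesssim\delta^s$. We claim that a product of $k$ entries of orders $j_1,\ldots,j_k$ has a nonzero coefficient only if $\sum_ij_i\le m(k-1)$.

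To see this, let $\theta^{(\varsigma)}$ be obtained by multiplying each entry of order $j$ by $\varsigma^{j-m}$, where $0<\varsigma\le1$. This operation maps $\Theta$ into itself, and $T_{\theta^{(\varsigma)}}(z)=\varsigma^{-m}T_\theta(\varsigma z)$. So $\Psi(\hat\theta+\xi)=\varsigma^m\Psi(\hat\theta^{(\varsigma)}+\xi^{(\varsigma)})$ for all sufficiently small $\xi$. The coefficient in question is therefore $O(\varsigma^{\sum_ij_i-m(k-1)})$, and letting $\varsigma\to0$ proves the claim.

In particular, the linear terms involve only entries of order zero. We obtain
\begin{equation}\label{expansion}
\tau-\int\hat\lambda(x)'\mu(x,u(x))f(x)\,dx-\sum\int\omega(x)\xi_1(x)\cdots\xi_k(x)f(x)\,dx\lesssim\eps .
\end{equation}
Here $\hat\lambda$ is the formula for $\lambda$ evaluated at $\hat\theta$, so $\sup|\hat\lambda-\lambda|=o(1)$. The sum has a fixed number of terms. In each term, $k\ge2$, the function $\omega$ is known and bounded, and $\xi_1,\ldots,\xi_k$ are entries of $\xi$ whose orders satisfy \eqref{tree}.

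\paragraph{Step 3: the linear term.}
Let $V$ be uniform on $[-1,1]^q$. Let $\cK(v,z)=\sum_\iota p_\iota(v)p_\iota(z)$, where the $p_\iota$ are an orthonormal basis, under the law of $V$, for polynomials of degree at most $\ell$. Then $E[\cK(V,z)T(V)]=T(z)$ for every such polynomial $T$.

In a \emph{kernel block} with bandwidth $h\ge t$, $h\to0$, assign $W_i=\bar w(X_i)+hV_i$ with independent copies $V_i$ of $V$. These treatments lie in $\cW$. Put $z_i=(u(X_i)-\bar w(X_i))/h$, so that $|z_i|\lesssim n^{-c}$ by \eqref{close}. Taylor's theorem gives
\begin{equation}\label{kernel}
E\big[Y_ih^{-|\alpha|}\partial_z^\alpha\cK(V_i,z_i)\,\big|\,X_i=x\big]=\partial^\alpha\mu(x,u(x))+O(h^{s-|\alpha|}).
\end{equation}
The same identity holds with $0$ and $\bar w$ in place of $z_i$ and $u$.

Assign $\bar w(X_i)$ to every unit that is not in a block, and average $\hat\lambda(X_i)'Y_i$ over these units. This average equals $\int\hat\lambda'\mu(x,\bar w(x))f\,dx+\bar Z_n$, where $\bar Z_n$ has the stated properties by Assumption \ref{model}(iv). Add to it the average of
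\[
\hat\lambda(X_i)'Y_i[\cK(V_i,z_i)-\cK(V_i,0)]
\]
over a kernel block with bandwidth $t$. The second average has variance $\lesssim n^{-1-c}$, because its summands are $O(|z_i|)$. By \eqref{kernel}, the sum of the two averages estimates the first integral in \eqref{expansion} with bias $O(t^s)=O(\eps)$.

\paragraph{Step 4: the products.}
It remains to estimate each term of the sum in \eqref{expansion} with mean squared error $\lesssim\eps^2$. Fix one term and let $b_l=2^{-l}b$. For each factor $i$ and each $l\ge1$ with $b_l\ge t$, we define an estimate of $\xi_i(x)$ by estimating the corresponding derivative at $(x,u(x))$ and subtracting its entry in $\hat\theta(x)$. There are three cases.
\begin{itemize}
\item If $d\ge4s$, use a separate regression block for $(i,l)$, with center $\bar w$ and $R=h=b_l$, and the fit in Lemma \ref{regression}(b).
\item If $d<4s$ and $b_l\ge h_*$, do the same with the least squares fit. Lemma \ref{regression}(a) applies because $nh_*^d\ge n^c$. We condition on the covariates and treatments in these blocks.
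\item If $d<4s$ and $b_l<h_*$, use the variable inside the expectation in \eqref{kernel}, with $h=b_l$. It will be computed from a single unit with covariates $x$.
\end{itemize}
The variables on which we have now conditioned generate $\mathcal G$. The events required so far belong to $\mathcal G$ and jointly have probability $1-o(n^{-2})$.

Let $M_{i,l}(x)$ be the mean of this estimate. Put $M_{i,0}=0$, and put $M_{i,l}=\xi_i$ for $l\ge1$ with $b_l<t$. For all $l\ge0$, we have $M_{i,l}-\xi_i\lesssim b_l^{s-j_i}$. In the identity
\[
\prod_i\xi_i=\sum_{l_1,\ldots,l_k\ge1}\prod_i(M_{i,l_i}-M_{i,l_i-1}),
\]
each summand is thus $\lesssim\prod_ib_{l_i}^{s-j_i}$.

Discard the summands with $\prod_ib_{l_i}^{s-j_i}<\eps$. At most $C(\nu+\log n)^k$ of these products lie in $[2^{-\nu-1}\eps,2^{-\nu}\eps)$, so summing over $\nu\ge0$ shows that the total discarded is $\lesssim\eps$. Multiplying out the remaining summands gives a signed sum of $O((\log n)^k)$ products $\prod_iM_{i,l_i}$ with all $l_i\ge1$. In each of them, the bandwidths $h_i=b_{l_i}$ satisfy the hypothesis of Lemma \ref{scales}. So every factor has an estimate $\hat\xi_i$, and at most one estimate is of the third, kernel type.

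We now estimate $\int\omega\prod_iM_{i,l_i}f\,dx$ without bias. If $d\ge4s$, use $\int\omega\prod_i\hat\xi_if\,dx$. If $d<4s$, average $\omega\prod_i\hat\xi_i$ over the units of a new block. This is a kernel block if one factor is of the kernel type, and its units receive $\bar w$ otherwise. Unbiasedness holds because different factors use independent data.

To bound the variance, put $\sigma_i^2=(nh_i^{d+2j_i})^{-1}$. Every factor satisfies
\[
M_{i,l_i}^2\lesssim b^{2(s-j_i)}\asymp(nb^{d+2j_i})^{-1}\le\sigma_i^2 .
\]
By Lemma \ref{regression}, a regression factor satisfies
\[
\operatorname{cov}(\hat\xi_i(x),\hat\xi_i(x'))\lesssim\sigma_i^2\big[1\{|x-x'|_\infty\le h_i\}+h_i^d\big].
\]

Consider first the variance of the estimate's conditional mean given the regression blocks. By independence, it is a sum over nonempty sets $S$ of regression factors. The term for $S$ is a double integral over $(x,x')$ that contains the covariance for each $i\in S$ and $M_{i,l_i}(x)M_{i,l_i}(x')$ for each $i\notin S$. It is therefore
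\[
\lesssim(\min_{i\in S}h_i)^d\prod_{i\in S}\sigma_i^2\prod_{i\notin S}(nb^{d+2j_i})^{-1}.
\]
This is $\cV$ evaluated after raising $h_i$ to $b$ for $i\notin S$. The hypothesis of Lemma \ref{scales} is preserved, so the term is $\lesssim\eps^2$.

If $d<4s$, there is also the variance from averaging over the new block. Without a kernel factor, its expectation is $\lesssim n^{-1}\prod_i\sigma_i^2\le\cV(h_1,\ldots,h_k)$, since $nh_*^d\ge1$. If factor $i_0$ is of the kernel type, then $h_{i_0}$ is the smallest bandwidth, and the expectation is
\[
\lesssim n^{-1}h_{i_0}^{-2j_{i_0}}\prod_{i\ne i_0}\sigma_i^2=\cV(h_1,\ldots,h_k).
\]
Both bounds are $\lesssim\eps^2$.

Let $\tilde\tau_n$ be the sum of the estimate in Step 3 and all of these estimates, with their signs. Their number is at most a power of $\log n$, so Minkowski's inequality and \eqref{expansion} complete the proof. \qed

\subsection{Populations Used in the Lower Bounds}\label{family}

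In the next three subsections and in this one, constants do not depend on $L$, although the required size of $n$ may. Let $\cR^0_{n,K}(L)$ be the minimax risk over those $P\in\cP(L)$ with $f\equiv1$ and $v(P)\le1$.

We use uniform covariates. Given a mean function with coordinates bounded by $1/(2p)$, the outcome equals $\pm e_j$ with probability $1/(2p)\pm e_j'\mu/2$, where $e_1,\ldots,e_p$ are the unit vectors. These probabilities are affine in $\mu$ and bounded away from zero. The Kullback--Leibler divergence between two such laws is at most $C$ times the squared distance between their means.

Put $\zeta=1/(4pq)$. The \emph{baseline} with center $w_0\in[1/4,3/4]^q$ is $\mu=-\zeta|w-w_0|^2/2$ if $m=2$, and $\mu=(0,-\zeta(w-w_0))$ if $m=1$. In both cases, $G=-\zeta(w-w_0)$.

For a cube $Q\subset[0,1]^d$, let $Q^\circ$ be the concentric cube with half the side length. Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in the interior of $Q$ and equal to one on $Q^\circ$. Let $\varphi$ be such a function for the cube $[-1,1]^q$. For $Q$ with side $h$ and $z\in\mathbb R^q$, define the \emph{shift}
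\[
g_{Q,w_0,z}(x,w)=\zeta\chi_Q(x)\varphi\Big(\frac{w-w_0}h\Big)\times
\begin{cases}z'(w-w_0),&m=2,\\ \big(z'(w-w_0)/h,\ z\big),&m=1.\end{cases}
\]
It adds $\zeta\chi_Q(x)z$ to $G$ where $|w-w_0|_\infty<h/2$. If $|z|=o(h)$, adding it to the baseline with center $w_0$ gives
\begin{equation}\label{shift}
w^*(x)=w_0+\chi_Q(x)z,\qquad \mu_0(x,w^*(x))=\zeta\chi_Q(x)^2|z|^2h^{m-2}/m .
\end{equation}
If $|z|\le CHh^\gamma$, its derivatives of order $j$ are $O(Hh^{s-j})$.

Each mean function below is a baseline plus a bounded number of layers. A layer is a sum of functions with disjoint supports in $x$, whose derivatives of order $j\le\ell+1$ are $O(Hh^{s-j})$ for some $h\to0$. Its H\"older norm is then $O(H)$, and its derivatives up to order $m$ are $o(1)$.

It follows that $\partial_wG=-\zeta I+o(1)$, and that $w\mapsto w+G(x,w)/\zeta$ is a contraction of $\cW$ into a small neighborhood of $w_0$. This gives Assumption \ref{model}(iii). Part (iv) holds because $\Sigma=I/p-\mu\mu'$ and $\mu$ is Lipschitz. Also, $\lambda=e_1+o(1)$ with first coordinate one, so $v(P)\le1$. We can thus take $H=cL\ge1$ for sufficiently large $L$, and all the populations below belong to the class defining $\cR^0$.

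We use the method of two priors \citep[Section 2.7.4]{tsy} in the following form. Suppose that the laws of the data under two priors are within $1/2$ in total variation. Suppose also that $\tau\le\tau_0$ under the first and $\tau\ge\tau_0+\Delta$ under the second, each with probability at least $7/8$. Then every estimator has worst-case risk at least $c\Delta^2$. We write $n_Q$ for the number of units with $X_i\in Q$.

\subsection{A Lower Bound for $K$ Waves}

\begin{lemma}\label{wavelower}
Suppose that $a=a_{K-1}<\gamma/D$. If $K\ge2$, let $\kappa=\kappa_n\in[n^{-\eta},1]$ for a sufficiently small $\eta>0$. If $K=1$, let $\kappa\to0$ with $n\kappa\ge1$. Then, for large $n$,
\[
n\cR^0_{n,K}(L)\ge c\min\big\{H^2\kappa^{2s/q+6sa}n^{1-2sa},\ 1/\kappa\big\}.
\]
\end{lemma}

\begin{proof}
\emph{Scales.} Put $h_0=1$ and $r_0=1/4$. For $1\le k\le K-1$, define $h_k$, $A_k$ and $r_k$ by
\begin{equation}\label{levels}
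A_k=Hh_k^s,\qquad r_k=Hh_k^\gamma,\qquad nh_k^d(h_k/r_{k-1})^qA_k^2=\kappa^3 .
\end{equation}
Since $a<\gamma/D$, the recursion \eqref{recursion} gives $a_{k-1}<a_k/\gamma=(1+qa_{k-1})/(D+q)<1/D$ for these $k$. Solving \eqref{levels} yields
\[
r_k=H^{1-2\gamma/(D+q)}(\kappa^3r_{k-1}^q/n)^{\gamma/(D+q)}.
\]
By induction, $r_k\ge c(\kappa^3/n)^{a_k}$. For fixed $H$, we also have $r_k\asymp(\kappa^3/n)^{a_k}$ and $h_k\asymp(\kappa^3/n)^{a_k/\gamma}$. Hence $h_k=o(r_{k-1})$ and $r_k=o(h_k)$. The conditions on $\kappa$ ensure that $nh_{K-1}^d\kappa\ge1$.

\emph{The prior.} The only cube of level zero is $[0,1]^d$. The children of a cube $Q'$ of level $k-1$ form a maximal grid of cubes of side $h_k$ inside $(Q')^\circ$. The cubes of level $K-1$ have total volume at least $c$.

Give each cube $Q$ an independent vector $V_Q$, uniform on $[-1,1]^q$, and write $\mathbf V$ for the collection. The cube of level zero has center $w_Q=(1/2,\ldots,1/2)+r_0V_Q$. A cube $Q$ of level $k\ge1$ with parent $Q'$ has center $w_Q=w_{Q'}+r_kV_Q$. The mean function is the baseline at the level zero center, plus $g_{Q,w_{Q'},r_kV_Q}$ for every cube of level $k\ge1$.

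Let $Q$ have level $K-1$ and let $x\in Q^\circ$. The cutoffs of $Q$ and all its ancestors equal one at $(x,w)$ for $w$ near $w_Q$. So $G(x,w)=-\zeta(w-w_Q)$ there, and $w^*(x)=w_Q$.

\emph{Level $k$ is unnoticed through wave $k$.} Fix a $K$-wave design, and let $\bP$ be the joint law of $\mathbf V$ and the data. Let $\cH_k$ be generated by $\mathbf V$, $X^{(n)}$, $U$ and the outcomes of the first $k$ waves. For $Q$ of level $k\ge1$, let $\bP^Q$ be the law obtained by deleting the shifts of $Q$ and its descendants. Under $\bP^Q$, the vector $V_Q$ is independent of the data and the other entries of $\mathbf V$. For level zero, put $\bP^Q=\bP$, and note that $V_Q$ is independent of the covariates and the assignments in the first wave.

Let $d_Q$ be the total variation distance between $\bP$ and $\bP^Q$ on $\cH_k$, where $k$ is the level of $Q$. We show by induction that $d_Q\le C\kappa$. This is trivial at level zero.

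Let $Q$ have level $k\ge1$ and parent $Q'$. The mean functions under $\bP$ and $\bP^Q$ differ by at most $CA_k$, and only on $Q\times\{|w-w_{Q'}|_\infty\le h_k\}$. Let $N$ count the units of the first $k$ waves with $(X_i,W_i)$ in this set. The assignments in wave $k$ are determined by earlier waves, so $N$ is $\cH_{k-1}$-measurable. Integrating over $V_{Q'}$ shows that its mean under $\bP^{Q'}$ is at most $nh_k^d(h_k/r_{k-1})^q=\kappa^3/A_k^2$. With $\bar N=\kappa^2/A_k^2$, Markov's inequality gives
\[
\bP(N>\bar N)\le\kappa+d_{Q'} .
\]

Let $\tilde\bP$ use the mean function of $\bP^Q$ for the first $\lfloor\bar N\rfloor$ visits to the set, and that of $\bP$ afterwards. The chain rule bounds the Kullback--Leibler divergence between $\bP$ and $\tilde\bP$ by $CA_k^2\bar N=C\kappa^2$. By Pinsker's inequality, their total variation distance is at most $C\kappa$. On $\cH_k$, the laws $\tilde\bP$ and $\bP^Q$ agree on the event $\{N\le\bar N\}$. Therefore
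\[
d_Q\le C\kappa+\tilde\bP(N>\bar N)\le C\kappa+d_{Q'},
\]
which completes the induction.

\emph{Few treatments are near $w^*$.} Put $t=\kappa^{1/q}r_{K-1}$. For $Q$ of level $K-1$ with volume $|Q|$, let $N_Q$ count the units in all $K$ waves with $X_i\in Q$ and $|W_i-w_Q|_\infty\le t$. This count is $\cH_{K-1}$-measurable, and its mean under $\bP^Q$ is at most $n|Q|\kappa$. We have
\[
N_Q\le\min\{N_Q,2n|Q|\}+(n_Q-2n|Q|)_+,
\]
and $E(n_Q-2n|Q|)_+\le\var(n_Q)/(4n|Q|)\le1$. Under $\bP$, it follows that
\[
EN_Q\le n|Q|\kappa+2n|Q|d_Q+1\le Cn|Q|\kappa .
\]
So there is a value of $\mathbf V$ for which $E[\sum_QN_Q|\mathbf V]\le Cn\kappa$.

\emph{Two populations.} Fix this value. Compare the resulting population with the one obtained by adding
\[
\eps\sum_Q\chi_{Q^\circ}(x)\varphi((w-w_Q)/t),\qquad \eps=\min\{Ht^s,\ c_0(n\kappa)^{-1/2}\},
\]
to $\mu_0$, where the sum is over level $K-1$. This is a layer at scale $t$ in the sense of Section \ref{family}. It is constant in $w$ near $w^*(x)$, so it leaves $w^*$ unchanged and raises $\tau$ by at least $c\eps$. By the chain rule, the divergence between the two laws of the data is at most $C\eps^2n\kappa\le Cc_0^2$. For small $c_0$, the risk is therefore at least $c\eps^2$. Substituting $t\ge c\kappa^{1/q}(\kappa^3/n)^a$ gives the result.
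\end{proof}

\subsection{A Lower Bound from the Quadratic Term}

\begin{lemma}\label{quad}
If $d\ge1$, then $\cR^0_{n,\infty}(L)\ge cH^{(4d+8m)/(4s+d)}n^{-2(4s-2m)/(4s+d)}$ for large $n$.
\end{lemma}

\begin{proof}
Take a maximal grid of cubes of side $h$ in $[0,1]^d$, and put $A=Hh^s$. The first prior is concentrated on a baseline, for which $\tau=0$. The second adds to each cube the shift with $z=Z_QHh^\gamma e_1$, where the $Z_Q$ are independent uniform signs. By \eqref{shift}, $\tau\ge cH^2h^{2s-m}$ for all values of the signs.

Under the second prior, the signs remain independent given any history of the experiment, because the likelihood factors over cubes. Given $X^{(n)}$ and $U$, the posterior mean $\bar Z_Q$ is a martingale that starts at zero. It changes only when a unit in $Q$ is observed, and then by at most $CA$. Just before the $j$th unit in $Q$ is observed, its second moment is thus at most $CA^2(j-1)$.

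Outcome probabilities are affine in the mean. The predictive law of this unit's outcome is therefore the law with $Z_Q$ replaced by $\bar Z_Q$, whose divergence from the baseline law is at most $CA^2\bar Z_Q^2$. By the chain rule, the divergence between the two laws of the data is at most
\[
CA^4\sum_QE[n_Q(n_Q-1)]\le CH^4n^2h^{4s+d}.
\]
Taking $h=c(H^4n^2)^{-1/(4s+d)}$ with $c$ small gives the result.
\end{proof}

\subsection{A Lower Bound from Uncertainty about $w^*$}

\begin{lemma}\label{ripple}
If $d>2s(s-m)$, then $\cR^0_{n,\infty}(L)\ge cn^{-2s\gamma/D}(\log n)^{-2s}$ for large $n$.
\end{lemma}

\begin{proof}
Take a maximal grid of cubes of side $h=c_0n^{-1/D}$. Put $J=\lceil2\log_2n\rceil$, $t=h^\gamma/(\pi J)$ and $\eps=t^s$. Start from a baseline with center $w_0$, and add to each cube the shift with $z=Z_Qh^\gamma e_1$. Then add the fixed function
\[
\eps\sum_Q\chi_{Q^\circ}(x)\cos\big(e_1'(w-w_0)/t\big)
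\]
to $\mu_0$. This is a layer at scale $t$.

Under both priors, the variables $JZ_Q$ are independent. They are $\mathrm{Binomial}(J,1/2)$, conditioned to be odd under the first prior and even under the second. Since $\sum_j(-1)^j\binom Jjj^\nu=0$ for $0\le\nu<J$, the two laws of $Z_Q$ have the same moments of all orders less than $J$.

For $x\in Q^\circ$, the argument of the cosine at the point $w^*(x)$ in \eqref{shift} is $\pi JZ_Q$. The cosine has zero derivative there, so $w^*$ is unchanged. Its value there is $-1$ under the first prior and $1$ under the second. Thus
\[
\tau=\frac\zeta mh^{2s-m}\sum_QZ_Q^2\int\chi_Q^2\ \mp\ \eps\sum_Q\int\chi_{Q^\circ}.
\]
The first term has the same mean under both priors. Its standard deviation is $O(h^{2s-m+d/2})=o(\eps)$, because $d>2s(s-m)$ implies $2s-m+d/2>s\gamma$. The priors therefore separate $\tau$ by $c\eps$ with probability tending to one.

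To compare the laws of the data, change the prior in one cube $Q$ at a time, and condition on the variables $Z$ of the other cubes. Relative to $Z_Q=0$, the likelihood ratio is
\[
\prod_{j=1}^{n_Q}(1+Z_Qb_j)=\sum_{\nu\ge0}Z_Q^\nu S_{\nu,n_Q}.
\]
Here $j$ indexes the units of $Q$ in the order in which they are treated. The $b_j$ do not depend on $Z_Q$, are bounded by $Ch^s$, and are martingale differences under $Z_Q=0$. The term $S_{\nu,j}$ is the elementary symmetric polynomial of degree $\nu$ in $b_1,\ldots,b_j$.

In the recursion $S_{\nu,j}=S_{\nu,j-1}+b_jS_{\nu-1,j-1}$, the two terms on the right are orthogonal given $X^{(n)}$. Induction gives $E[S_{\nu,n_Q}^2|X^{(n)}]\le\binom{n_Q}\nu(Ch^s)^{2\nu}$. Since $E\binom{n_Q}\nu\le(nh^d)^\nu$, we get $E|S_{\nu,n_Q}|\le2^{-\nu}$ for small $c_0$.

Terms with $\nu<J$ cancel between the two priors, and $0\le Z_Q\le1$. Each cube thus contributes at most $2^{1-J}$ to the total variation distance. The total is at most $h^{-d}2^{1-J}\to0$, so the risk is at least $c\eps^2$.
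\end{proof}

\subsection{Proof of Theorem \ref{waves}}

Note that $\gamma/D>1/(2s)$ is equivalent to $2s(s-m)>d$, and likewise for equality.

(i) Under \eqref{condition}, we have $d<4s$ and $\gamma/D\ge a_{K-1}>1/(2s)\ge1/D$. All three terms of the minimum in \eqref{rho} exceed $1/2$. Apply Proposition \ref{upper} with $\rho>1/2$, and let $\hat\tau_n$ be $\tilde\tau_n$ truncated to $[-1,1]$. Truncation cannot increase the error, and the exceptional event contributes $o(n^{-2})$ to the risk. So the risk is at most $(v(P)+o(1))/n$, uniformly.

Assumption \ref{model}(iv) gives $v(P)\ge1/L$ and $\tau^2\le1-1/L$. The truncation is therefore inactive with probability tending to one, and the Berry--Esseen theorem applied to $\bar Z_n$ gives uniform asymptotic normality.

(iii) If $s<m+d/4$, use Lemma \ref{quad}. If $a_{K-1}<1/(2s)$ and $a_{K-1}=\gamma/D$, use Lemma \ref{ripple}. If $a_{K-1}<1/(2s)$ and $a_{K-1}<\gamma/D$, use Lemma \ref{wavelower} with $\kappa=n^{-\eta}$ and $\eta$ small. In each case, $n\cR^0_{n,K}(L)\ge n^c$.

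(ii) Attaining the bound implies $\limsup_nn\cR^0_{n,K}(L)\le1$ for all large $L$. This is ruled out in the cases covered by (iii), so only equalities remain.

If $s=m+d/4$, Lemma \ref{quad} gives $n\cR^0_{n,\infty}(L)\ge cH^2$, which exceeds two for large $L$. If $a_{K-1}=1/(2s)<\gamma/D$, apply Lemma \ref{wavelower} with a fixed $\kappa$. Choosing first $\kappa$ small and then $L$ large makes its bound exceed two.

The last possibility is $a_{K-1}=\gamma/D=1/(2s)$ with $s>m+d/4$. Then $d=2s(s-m)<4(s-m)$, so $s<2$. This forces $m=1$ and $d\in\{1,2,3\}$, which is the excluded case. \qed

\subsection{Proof of Corollary \ref{cor}}

For (i), take $K=1$ and $\kappa=n^{-q/(2s+q)}$ in Lemma \ref{wavelower}. For (ii), apply Theorem \ref{waves} with $a_1=\gamma/(D+q)<\gamma/D$.

In (iii), sufficiency follows by taking $K$ with $a_{K-1}=\gamma/D$. For necessity, Lemma \ref{quad} rules out all designs when $s\le m+d/4$, and Lemma \ref{ripple} does so when $2s(s-m)<d$. If $m=2$ and $s>2+d/4$, then $2s(s-2)>4(s-2)>d$.

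For (iv), put $x=\gamma q/(D+q)$. For large $q$, and until the sequence reaches $\gamma/D$, we have
\[
a_k=\frac\gamma{D+q}\cdot\frac{x^k-1}{x-1}.
\]
The right side is of exact order $\gamma^k/q$ for $1\le k=O(\log q)$. So $a_k$ first exceeds $1/(2s)$ at $k=\log q/\log\gamma+O(1)$. \qed

\subsection{Proof of Theorem \ref{rates}}

If $a_{K-1}=\gamma/D$, every $\rho\in(0,\rho^*)$ satisfies \eqref{rho}. Proposition \ref{upper} and truncation give risk $\lesssim n^{-2\rho}$. Letting $\rho$ increase to $\rho^*$ proves the upper bound.

For the lower bound, first compare a baseline with the population that adds $cn^{-1/2}$ to $\mu_0$. The divergence is $O(c^2)$ under any design, so $\cR^0_{n,\infty}(L)$ is at least of order $1/n$. This covers $\rho^*=1/2$. If $\rho^*=(4s-2m)/(4s+d)<1/2$, then $d\ge1$ and Lemma \ref{quad} applies. If $\rho^*=s\gamma/D<1/2$, then $d>2s(s-m)$ and Lemma \ref{ripple} applies. All of these lower bounds use uniform covariates. \qed

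\end{document}
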